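\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Counting Proofs of Fleet-Size Conditions for Taxi Routing:
Sufficiency Under an Availability Assumption, and Necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the two fleet-size theorems of Garces,
Bhattacharya, Bertsekas and Gil for instantaneous assignment with reassignment
(IA-RA). Both theorems compare the expected service distance over $T$ steps
with the distance $mT$ that $m$ taxis can drive. 1)~We prove the sufficient
condition by the pigeonhole principle, under those authors' standing assumption
that enough taxis are available. We read the assumption as saying that, almost
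surely and at every step, random assignment finds a free taxi for each incoming
request. 2)~We prove the necessary condition by closing each taxi's route into
a cycle, which produces a coupling of drop-offs and pickups. This proof needs
no availability assumption, no limit theorem, and no independence between
pickups and drop-offs. We also show by two small examples that the sufficient
condition is false if the availability assumption is dropped, or if it only
asks for as many empty taxis as new requests during the horizon.
\end{abstract}

\section{Introduction}
The operator of an on-demand taxi service has to decide how many vehicles to
deploy. A natural test compares the distance needed to serve the demand with
the distance that the fleet can drive in the same period.

Tests of this kind have been studied for dynamic pickup and delivery problems.
Treleaven, Pavone and Frazzoli \cite{TPF} showed that unavoidable empty travel
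is governed by the Wasserstein distance between the drop-off and pickup
distributions. That work was carried over to road networks \cite{TF} and to
fleet sizing \cite{Spieser}. Garces, Bhattacharya, Bertsekas and Gil
\cite{GBBG} considered IA-RA, the base policy of their rollout algorithm, in
discrete time on a directed graph. Their two main theorems give a sufficient
fleet size, under a standing assumption on the availability of taxis, and a
necessary fleet size. Later work builds on these results \cite{FGG,FGAG}, and
we know of no simpler proof of them.

The proofs in \cite{GBBG} have several stages. For sufficiency, they estimate
the cost of random assignment, compare it with optimal assignment without
reassignment, and compare that in turn with IA-RA. For necessity, they pass
through two bipartite matching problems, Fatou's lemma and its reverse, the law
of large numbers, and an asymptotic matching theorem from \cite{TPF}.

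We replace each proof by one counting argument and invoke no outside result.
For sufficiency, we assume that random assignment almost surely never runs out
of free taxis, and show that this bounds the cost of every single request. No
comparison of policies is then needed. For necessity, we start from an
observation of \cite{TPF}, that the empty legs of a tour match drop-offs to
pickups. We then average this matching instead of studying its limit, in the
spirit of the flow-balance bounds of \cite{BDLY}. The Wasserstein threshold
itself is due to \cite{TPF}.

The availability assumption is stated informally in \cite{GBBG}, and its
meaning matters. Under its weakest literal reading the sufficient condition is
false, so no proof can cover that reading. Sec.~\ref{sec:examples} gives the
counterexamples and identifies the readings that we leave undecided.

\section{Problem formulation}
In this section, we recall the model of \cite{GBBG} and fix the conventions
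used in the proofs.

\subsection{Environment}
The streets form a finite, strongly connected directed graph with vertex set
$V$. We write $d(x,y)$ for the number of edges on a shortest path from $x$ to
$y$, and $\Delta=\max_{x,y}d(x,y)$. For the necessary condition, the vertices
are points of the plane, in units such that $\|y-x\|\le d(x,y)$. The proof in
\cite{GBBG} uses the same inequality.

\subsection{Requests}
At step $t=1,2,\dots$, a number $\eta_t$ of requests arrive. The $\eta_t$ are
i.i.d.\ copies of $\eta$, with mean $\lambda\in(0,\infty)$, and we set
$R_t=\eta_1+\dots+\eta_t$. Request $q$ has pickup $\rho_q$ and drop-off
$\delta_q$. These pairs are i.i.d.\ copies of $(\rho,\delta)$, independent of
the counts. Their joint law is arbitrary, with marginals $p_\rho$ and
$p_\delta$. Conditioning on $R_T$ gives, for every function $h$,
\begin{equation}\label{eq:mean}
E\Big[\sum_{q=1}^{R_T}h(\rho_q,\delta_q)\Big]=\lambda T\,E[h(\rho,\delta)].
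\end{equation}
A request is \emph{outstanding} from its arrival until its pickup.

\subsection{Taxis and policies}
The $m$ taxis start at i.i.d.\ locations distributed as $\xi\sim p_\xi$,
independent of the requests. In one step, an empty taxi waits, crosses an edge,
or picks up a request at its location. An occupied taxi follows a shortest path
to the drop-off. In both policies below, an assigned taxi follows a shortest
path to its request and picks it up, and an unassigned taxi waits.

\emph{Random assignment}, denoted $\hat\pi$, gives each new request to a
uniformly chosen free taxi. That taxi becomes free again when it delivers the
request.

\emph{IA-RA}, denoted $\pi_{\text{base}}$, recomputes at every step a
maximum-cardinality matching between empty taxis and outstanding requests that
has the least total distance to the pickups. Ties are broken arbitrarily.

\subsection{Stability of a policy}
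Fix a horizon $T$, after which no requests arrive, and run a policy $\pi$ until
all requests are delivered. IA-RA does finish, because after step $T$ the cost
of a nonempty matching falls at every step until a pickup or a drop-off occurs.
Let $l_q$ be the previous drop-off of the taxi that serves request $q$, or its
initial location if $q$ is its first request. This is the convention in the
proofs of Lemma~1 and Theorem~2 of \cite{GBBG}. The service distance is
\[
Z_{\pi,T}=\sum_{q=1}^{R_T}\big(d(l_q,\rho_q)+d(\rho_q,\delta_q)\big).
\]
Throughout, \emph{stable} means $E[Z_{\pi,T}]\le mT$. This is the criterion in
the theorems of \cite{GBBG}, and it is the definition in \cite{FGG}. The
sufficient and necessary fleet sizes of \cite{GBBG} are $\lambda D_{\max}$ and
$\lambda D_{\min}$, where
\begin{align*}
D_{\max}&=\max\{E[d(\xi,\rho)],E[d(l_{\text{rand}},\rho)]\}+E[d(\rho,\delta)],\\
D_{\min}&=\mathit{WD}(p_\delta,p_\rho)+E[d(\rho,\delta)].
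\end{align*}
Here $l_{\text{rand}}\sim p_\delta$ is independent of $\rho$. The Wasserstein
distance $\mathit{WD}(p_\delta,p_\rho)$ is the minimum of
$\sum_{x,y}\gamma(x,y)\|y-x\|$ over distributions $\gamma$ with marginals
$p_\delta$ and $p_\rho$.

The definition of stability in \cite[Sec.~II-D]{GBBG} presupposes, for a
generic policy, that incoming requests never outnumber available taxis. The
proof of sufficiency there starts from $\hat\pi$, with each request assigned on
arrival. Under $\hat\pi$, a taxi is unavailable from the moment it is assigned
(see also \cite[Algorithm~1]{FGG}). We need the assumption for this policy
only, and we read it as holding almost surely.

\begin{assumption}\label{as}
Under $\hat\pi$, with probability one, there are at least $\eta_t$ free taxis
at every step $t\ge1$ of the request stream.
\end{assumption}

\section{Theoretical Results}
In this section, we prove the sufficient condition under Assumption~\ref{as},
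and then the necessary condition without it.

\subsection{Sufficient condition for stability of $\pi_{\text{base}}$}
Every service starts in the set
$S=\{v: p_\xi(v)>0\text{ or }p_\delta(v)>0\}$. The idea is to gather the whole
fleet at one point of $S$, and then repeat one request until some taxi has to
take it twice.

\begin{lemma}\label{lem}
Under Assumption~\ref{as}, $\eta$ has a largest possible value $K$, and
\[
d(v,a)+d(a,b)\le m/K
\]
for every $v\in S$ and every request $(a,b)$ of positive probability.
\end{lemma}

\begin{proof}
The assumption at step $1$ gives $\eta\le m$, so $K$ exists, and $K\ge1$
because $\lambda>0$.

Run $\hat\pi$. With positive probability, it reaches a state in which every
taxi is either free at $v$ or assigned to a request that ends at $v$. Indeed,
if $p_\xi(v)>0$, all taxis may start at $v$. If $p_\delta(v)>0$, each of the
first $\lceil m/K\rceil$ steps may bring $K$ requests ending at $v$, and the
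first $m$ of these may go to distinct taxis.

Let $s=\lfloor m/K\rfloor$. With positive probability, each of the next $s+1$
steps brings $K$ copies of $(a,b)$. These $K(s+1)>m$ requests are all assigned
on arrival, so some taxi receives two of them. It sets out for its first from
$v$, and it has delivered that one when it receives its second, at most $s$
steps later. Hence $d(v,a)+d(a,b)\le s$.
\end{proof}

The lemma is a statement about distances in the graph, so it applies whichever
policy is run.

\begin{theorem}\label{thm:suff}
Suppose that Assumption~\ref{as} holds and $m\ge\lambda D_{\max}$. Then
$E[Z_{\pi_{\text{base}},T}]\le mT$ for every $T\ge1$. In fact,
$Z_{\pi,T}\le mT$ almost surely for every policy $\pi$ that delivers all
requests.
\end{theorem}

\begin{proof}
Almost surely there are at most $KT$ requests and every $l_q$ lies in $S$. By
Lemma~\ref{lem}, each request contributes at most $m/K$ to $Z_{\pi,T}$.
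\end{proof}

This gives Theorem~1 of \cite{GBBG}, with its standing assumption read as
Assumption~\ref{as}. Notice that the proof never uses $m\ge\lambda D_{\max}$.
That inequality already follows from the assumption, since averaging
Lemma~\ref{lem} gives $D_{\max}\le m/K\le m/\lambda$. Notice also that the
assumption is used only during the first
$\lceil m/K\rceil+\lfloor m/K\rfloor+1\le 2m+1$ steps.

\subsection{Necessary condition for stability of $\pi_{\text{base}}$}
Apart from at most one leg per taxi, the empty legs connect drop-offs to
pickups. Their expected numbers therefore form a transport plan.

\begin{theorem}\label{thm:nec}
For every policy $\pi$ that delivers all requests, and every $T\ge1$,
\[
E[Z_{\pi,T}]\ge\lambda TD_{\min}-m\Delta .
\]
In particular, if $m<\lambda D_{\min}$, then $E[Z_{\pi_{\text{base}},T}]>mT$
for all $T>m\Delta/(\lambda D_{\min}-m)$.
\end{theorem}

\begin{proof}
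Let $\sigma(q)$ be the request served just before $q$ by the same taxi. If $q$
is that taxi's first request, let $\sigma(q)$ be its last. Then $\sigma$ is a
permutation of the requests, and $l_q=\delta_{\sigma(q)}$ for all but at most
$m$ values of $q$. Define
\[
\gamma(x,y)=\frac{E\big[\#\{q\le R_T:\delta_{\sigma(q)}=x,\ \rho_q=y\}\big]}
{\lambda T}.
\]
Each drop-off and each pickup is counted exactly once, so by \eqref{eq:mean}
the marginals of $\gamma$ are $p_\delta$ and $p_\rho$. Therefore
\begin{align*}
m\Delta+E\Big[\sum_q d(l_q,\rho_q)\Big]
&\overset{(a)}{\ge}E\Big[\sum_q d(\delta_{\sigma(q)},\rho_q)\Big]\\
&=\lambda T\sum_{x,y}\gamma(x,y)\,d(x,y)\\
&\overset{(b)}{\ge}\lambda T\,\mathit{WD}(p_\delta,p_\rho),
\end{align*}
where (a) bounds each exceptional term by $\Delta$, and (b) uses
$d(x,y)\ge\|y-x\|$ and the definition of $\mathit{WD}$. By \eqref{eq:mean}, the
occupied legs add $\lambda T\,E[d(\rho,\delta)]$.
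\end{proof}

This contains Theorem~2 of \cite{GBBG}, which concerns $\pi_{\text{base}}$ as
$T\to\infty$ and assumes that $\rho$ and $\delta$ are independent.

\section{Numerical examples}\label{sec:examples}
In this section, we show that $m\ge\lambda D_{\max}$ does not by itself imply
stability, so any proof of the sufficient condition must rely on the
availability assumption. Both examples have $m=1$, $p_\xi=p_\delta$ and
$\lambda D_{\max}=1$.

\subsection{Counting empty taxis is not enough}
In \cite[Sec.~II-C]{GBBG}, a taxi without a passenger is called available. The
weakest reading of the assumption is thus that there are at least $\eta_t$
empty taxis at each step $t\le T$.

Take the directed cycle $1\to2\to3\to4\to1$, with equally likely requests
$(1,3)$ and $(2,4)$. The distances from $3$ to the two pickups are $2$ and $3$,
and those from $4$ are $1$ and $2$. Both trips have length $2$, so
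$D_{\max}=4$. Let $\eta=1$ with probability $1/4$ and $\eta=0$ otherwise, and
let $T=2$. The taxi does not start at a pickup, so it is empty at the start of
both steps and the weak assumption holds.

Serving requests in order of arrival costs $4$ per request in expectation, and
hence $2$ in total. IA-RA has the same cost unless $(2,4)$ arrives at step $1$
and $(1,3)$ at step $2$, an event of probability $1/64$. In that case it
switches to the nearer pickup, vertex $1$. The empty distance rises from
$d(\xi,2)+d(4,1)=d(\xi,1)+2$ to $d(\xi,1)+d(3,2)=d(\xi,1)+3$. Thus
\[
E[Z_{\pi_{\text{base}},2}]=2+\tfrac1{64}>mT.
\]

\subsection{Without availability, the excess can be linear in $T$}
Take the directed cycle $1\to2\to3\to4\to5\to1$ with the extra edge $2\to1$,
and equally likely requests $(1,2)$ and $(4,5)$. We have $d(2,1)=d(5,1)=1$,
$d(2,4)=2$ and $d(5,4)=4$, so $D_{\max}=3$. Let $\eta=8$ with probability
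$1/24$ and $\eta=0$ otherwise.

A request $(1,2)$ always costs $2$. A request $(4,5)$ costs $5$ if $l_q=5$. It
costs $3$ if $l_q=2$, and we then call it \emph{cheap}. The taxi leaves vertex
$2$ for a cheap request only when no request $(1,2)$ is outstanding, since
vertex $1$ is nearer. It must deliver a request $(1,2)$ before the next cheap
request, so a new batch arrives between the two departures. Cheap requests are
therefore at most as numerous as batches, and for every $T\ge1$,
\[
E[Z_{\pi_{\text{base}},T}]\ge\frac{2+5}{2}\cdot\frac T3-2\cdot\frac T{24}
=\frac{13}{12}\,T>mT.
\]

\subsection{Other readings of the assumption}
If Assumption~\ref{as} is granted only for $t\le T$, the proof of
Theorem~\ref{thm:suff} applies unchanged whenever $T>2m$. One may instead
assume that IA-RA itself has an empty taxi for every outstanding request up to
step $T$. The Appendix proves the sufficient condition under that reading for
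every $T$, provided that every possible drop-off is a possible initial
location. This includes the choice $p_\xi=p_\delta$ made in the experiments of
\cite{GBBG}. We do not settle the first reading for all $T\le2m$, or the second
for all $p_\xi$.

\section{Conclusion}
We have proved the two fleet-size conditions of \cite{GBBG} by counting. The
necessary condition holds for every policy that delivers all requests and every
joint law of pickups and drop-offs, with an explicit horizon. The sufficient
condition holds under Assumption~\ref{as}, which is strong enough to imply the
fleet-size inequality, and it can fail when availability is not assumed. It
would be useful to find a sufficient fleet size for IA-RA that allows requests
to queue.

\section{Appendix}
In this appendix, we treat availability for IA-RA itself. Theorems
\ref{thm:suff} and \ref{thm:nec} do not depend on this material. The
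alternating-path step adapts a standard argument from online matching
\cite{KP,KMV} to moving taxis.

\begin{proposition}
Suppose that $m\ge\lambda D_{\max}$ and that $p_\xi(v)>0$ for all $v\in S$.
Suppose also that under $\pi_{\text{base}}$, almost surely, outstanding
requests do not outnumber empty taxis at any step $t\le T$. Then
$E[Z_{\pi_{\text{base}},T}]\le mT$.
\end{proposition}

\begin{proof}
As before, $\eta$ has a largest possible value $K\le m$.

\emph{Case $KT>m$.} Here $s=\lfloor m/K\rfloor<T$. Fix $v\in S$ and a possible
request $(a,b)$. With positive probability, all taxis start at $v$ and each of
the first $s+1$ steps brings $K$ copies of $(a,b)$. At step $s+1$, more than
$m$ requests have arrived and at most $m$ are undelivered. One of them was thus
delivered within $s$ steps, so $d(v,a)+d(a,b)\le m/K$. We conclude as in
Theorem~\ref{thm:suff}.

\emph{Case $KT\le m$.} Now $R_T\le m$, so every outstanding request is matched
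at every step. Call a taxi \emph{fresh} at step $t$ if it was never matched
before $t$. We claim that at most $\eta_t$ fresh taxis are matched at step $t$.

Starting from such a taxi $u_0$, follow the matchings of steps $t$ and $t-1$
alternately, obtaining a path $u_0,r_1,u_1,r_2,\dots$ of taxis and requests.
Suppose that it ends at a taxi $u_k$. Let $H$ be the total distance of the
pairs $(u_{i-1},r_i)$ minus that of the pairs $(u_i,r_i)$, for $1\le i\le k$.
At step $t-1$, optimality gives $H\ge0$. During that step the second total
falls by $k$, while the first falls by at most $k-1$, because $u_0$ waits. So
$H\ge1$ at step $t$, which contradicts optimality at that step. Each path
therefore ends at a new request. The paths are disjoint, and the claim follows.

Condition on the initial locations and the counts $\eta_t$. Let
$f(v)=E[d(v,\rho)]$, and rank the taxis by the values $f_1\le\dots\le f_m$ of
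$f$ at their initial locations. By the claim, the $j$th fresh taxi at step $t$
exists and has rank at most $R_{t-1}+j$, for $j\le\eta_t$. Pair it with the
$j$th new request, and let $X_t$ be the total distance of these pairs. The new
pickups are independent of the past, so the conditional mean of $\sum_tX_t$ is
at most
\[
f_1+\dots+f_{R_T}\le\frac{R_T}{m}\,(f_1+\dots+f_m).
\]
Hence $E[\sum_tX_t]\le\lambda T\,E[d(\xi,\rho)]$.

Let $C_t$ be the cost of the matching at step $t$ and $e_t$ the empty distance
driven in that step, with $C_0=e_0=0$. Keeping the surviving old pairs and
adding the new pairs is feasible, so $C_t\le C_{t-1}-e_{t-1}+X_t$. Summing over
$t$ gives $\sum_qd(l_q,\rho_q)\le\sum_te_t\le\sum_tX_t$. With \eqref{eq:mean},
we obtain $E[Z_{\pi_{\text{base}},T}]\le\lambda TD_{\max}\le mT$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{TPF}
K.~Treleaven, M.~Pavone, and E.~Frazzoli, ``Asymptotically optimal algorithms
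for one-to-one pickup and delivery problems with applications to transportation
systems,'' \emph{IEEE Trans. Automatic Control}, vol.~58, no.~9,
pp.~2261--2276, 2013. See also arXiv:1202.1327.

\bibitem{TF}
K.~Treleaven and E.~Frazzoli, ``An explicit formulation of the earth mover's
distance with continuous road map distances,'' arXiv:1309.7098, 2013.

\bibitem{Spieser}
K.~Spieser, K.~Treleaven, R.~Zhang, E.~Frazzoli, D.~Morton, and M.~Pavone,
``Toward a systematic approach to the design and evaluation of automated
mobility-on-demand systems: A case study in Singapore,'' in \emph{Road Vehicle
Automation}, 2014, pp.~229--245.

\bibitem{GBBG}
D.~Garces, S.~Bhattacharya, D.~Bertsekas, and S.~Gil, ``Approximate multiagent
reinforcement learning for on-demand urban mobility problem on a large map
(extended version),'' arXiv:2311.01534, 2023.

\bibitem{FGG}
R.~M. Francos, D.~Garces, and S.~Gil, ``Provably stable multi-agent routing
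with bounded-delay adversaries in the decision loop,'' arXiv:2504.00863, 2025.

\bibitem{FGAG}
R.~M. Francos, D.~Garces, O.~E. Akg\"un, and S.~Gil, ``Operational reliability
of deadline-constrained task assignment: Stability characterization and
adversarial routing,'' arXiv:2511.05715, 2025.

\bibitem{BDLY}
A.~Braverman, J.~G. Dai, X.~Liu, and L.~Ying, ``Empty-car routing in
ridesharing systems,'' arXiv:1609.07219, 2016.

\bibitem{KP}
B.~Kalyanasundaram and K.~Pruhs, ``Online weighted matching,'' \emph{Journal of
Algorithms}, vol.~14, no.~3, pp.~478--488, 1993.

\bibitem{KMV}
S.~Khuller, S.~G. Mitchell, and V.~V. Vazirani, ``On-line algorithms for
weighted bipartite matching and stable marriages,'' \emph{Theoretical Computer
Science}, vol.~127, no.~2, pp.~255--267, 1994.

\end{thebibliography}
\end{document}
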